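# How Many Zero Modes Can Broaden Universally? Sharp First-Order Limits in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieburg, Mielke and Splittorff showed that, to first order in a Haar-rotated perturbation $S$ of size $N$, a fixed number $\nu$ of zero modes broadens into a $\nu\times\nu$ Gaussian ensemble. We ask how far $\nu$ can grow. We work at first order, in total variation, and in all ten Altland–Zirnbauer classes with bounded chiral index. Let $q^2$ be the stable rank of $S$. For $\nu\le q^{2-\epsilon}$, the distance to the Gaussian ensemble is asymptotically an explicit error function of finitely many moments of $S$. For $\nu\gg q^2$ it tends to one. When $q^2\asymp N$, the threshold is $\nu\asymp N^{1-2/k}$ if the moments of order below $k$ are semicircular up to $O(1/N)$ and the limiting $k$-th moment is not. We also find the smallest distance that any perturbation can achieve when $\nu/N\to\rho<1$. It vanishes exactly when $\rho=0$.

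## I. Introduction

A weak generic perturbation lifts a degeneracy, and the resulting levels often forget the details of the perturbation. Kieburg, Mielke and Splittorff [1] explained this for

$$K=A+\alpha\,U^*SU ,$$

where $A$ has $\nu$ zero modes and $U$ is Haar distributed in the group of one of the ten symmetry classes [2]. To first order in $\alpha$, the former zero modes are $\alpha$ times the eigenvalues of the $\nu\times\nu$ corner $X$ of $U^*SU$. For fixed $\nu$ and traceless $S$, this corner becomes Gaussian when

$$q=\sqrt{\operatorname{Tr}S^2}\,/\,\|S\|\to\infty .$$

In the unitary class, limits of fixed corners go back to Olshanski and Vershik [3].

The authors of [1] anticipate applications with many zero modes. We therefore ask for which growing $\nu$ no test can tell the first-order spectrum from that of the Gaussian ensemble. This is a question about total variation distance.

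For general $S$, the closest result we know is due to Meckes and Meckes [4]. In the orthogonal and unitary classes they bound the Wasserstein distance by $C\nu^2\sqrt N/q^2$, which at best covers $\nu\ll N^{1/4}$. Sharp total variation thresholds are known for special models. They are $\nu\asymp N^{1/2}$ for square blocks of a Haar orthogonal matrix [5], and $\nu\asymp n^{1/3}$ for Wishart matrices with $n$ samples [6]. For the latter, Rácz and Richey found the critical profile [7], and Brennan, Bresler and Huang treated the anisotropic case with the diagonal removed [8]. The exponents $1-2/k$ appear in the work of Chételat and Wells [9], where they delimit successive non-Gaussian approximations of the Wishart law.

Here $S$ has an arbitrary spectrum and all ten classes are treated together. Theorem 1 gives the limiting distance for $\nu\le q^{2-\epsilon}$ and for $\nu\gg q^2$. Theorem 2 optimises over $S$. It shows that some perturbations keep the Gaussian law for any given $\nu=o(N)$, and that none does beyond this.

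The proofs use Johansson's central limit theorem [10], Schwinger–Dyson equations on compact groups as in [11], and Ledoux's isoperimetric embedding [12]. Comparing two laws through polynomials is the idea of the low-degree method [13]. Our main new step shows that the logarithmic gradient of the density of $X$ is almost a polynomial of bounded degree. This turns information on moments into information on total variation.

Section II estimates the scales. Section III states the results and computes moments, and Section IV contains the proofs. Section V gives examples.

## II. Estimates of Scales

This section is motivation only. Let $T_k$ be the Chebyshev polynomial of the first kind. For a Gaussian matrix scaled to $[-1,1]$, the traces of the $T_k$ have asymptotically independent fluctuations of order one [10]. In the orthogonal and unitary classes, Borodin showed that the $k$-th trace of the matrix and that of its corner have correlation $(\nu/N)^{k/2}$ [14].

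Now regard $S$ as a Gaussian matrix conditioned on its spectrum. If its $k$-th trace is displaced by order $N$, the $k$-th trace of the corner should be displaced by $N(\nu/N)^{k/2}$. This becomes visible at $\nu\asymp N^{1-2/k}$.

All displacements can be tuned away, but a second effect cannot. Fixing the spectrum removes the fraction $(\nu/N)^k$ of the variance of the $k$-th trace. This becomes visible at $\nu\asymp N$.

The difficulty is to prove that no other statistic, such as a level spacing, detects $S$ earlier.

## III. Preparations

### A. Symmetry Classes

A class is specified by a set $\mathcal G$ of symmetries, which is one of

$$\{1\},\quad\{1,\mathcal T\},\quad\{1,\mathcal C\},\quad\{1,\Gamma\},\quad\{1,\mathcal T,\mathcal C,\Gamma\}.$$

Here $\mathcal T$ and $\mathcal C$ are antiunitary with squares $\pm1$. The matrix $\Gamma$ is Hermitian and unitary, and in the last case it is proportional to $\mathcal{TC}$. Put $v=|\mathcal G|$. Thus $v=1$ for class A, $v=2$ for AI, AII, B|D, C and AIII, and $v=4$ for BDI, CII, CI and DIII.

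Let $\mathcal H_n$ consist of the Hermitian $n\times n$ matrices that commute with $\mathcal T$ and anticommute with $\mathcal C$ and $\Gamma$, whenever these are present. Let $\mathcal K_n$ be the group of unitaries commuting with $\mathcal G$. We call the seven classes other than A, AI and AII *mirror classes*, since their spectra are symmetric about zero.

On $\mathcal H_n$ we use the inner product $\langle H,H'\rangle=\operatorname{Tr}(HH')/v$. The Gaussian ensemble $G_n$ is the standard Gaussian vector of this space, with law $\gamma_n\propto e^{-\operatorname{Tr}H^2/2v}dH$.

Throughout, we assume the following:

- The zero-mode space $\mathbb C^\nu\subset\mathbb C^N$ is $\mathcal G$-invariant, and $\nu=\nu(N)\to\infty$.
- The traces of $\Gamma$ on both spaces (the chiral indices) stay bounded.

Then $v\dim\mathcal H_n=n^2+O(n)$ for $n=\nu,N$. Constants may depend on the index bound and on fixed parameters such as degrees and $\epsilon$.

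We use the Poincaré inequality on $\mathcal K_n$ with the Hilbert–Schmidt metric [15, Ch. 5]:

$$\operatorname{Var}f\le Cn^{-1}\,\mathbb E|\nabla f|^2. \tag{1}$$

It applies when $f$ has the same law on every connected component, as it does in each use below.

### B. Conditions and Results

We normalise $S\in\mathcal H_N$ by

$$\operatorname{Tr}S=0,\qquad \operatorname{Tr}S^2=v\dim\mathcal H_N. \tag{2}$$

Up to a factor $1+O(1/N)$, this is the scaling of [1]. For CI and DIII the Gaussian constant printed in the preprint of [1] differs from ours. Ours is forced by $\mathbb E\operatorname{Tr}X^2\sim\nu^2$.

Let $V$ consist of the first $\nu$ columns of a Haar matrix $U\in\mathcal K_N$, and put

$$X=V^*SV,\qquad d(S)=d_{\rm TV}(X,G_\nu),\qquad \tau_k=\frac2N\operatorname{Tr}T_k\Big(\frac{S}{2\sqrt N}\Big).$$

Both laws are $\mathcal K_\nu$-invariant, so $d(S)$ is also the distance between the joint laws of the eigenvalues. Passing to a smaller corner cannot increase it.

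**Theorem 1.** *Let $S=S_N$ satisfy (2), in any of the ten classes, under the assumptions of Section III A.*

*(a) Suppose $\nu\le q^{2-\epsilon}$ for a fixed $\epsilon\in(0,1]$, and put $k_0=\lfloor4/\epsilon\rfloor$. Then*

$$d(S)=\operatorname{erf}\Big(\frac{\Theta}{\sqrt8}\Big)+o(1),\qquad \Theta^2=\frac{N^2}{v}\sum_{k=3}^{k_0}\frac{\tau_k^2}{k}\Big(\frac\nu N\Big)^k .$$

*(b) If $\nu/q^2\to\infty$, then $d(S)\to1$.*

Let $I=\{2,4,6,\dots\}$ in the mirror classes and $I=\{1,2,3,\dots\}$ otherwise.

**Theorem 2.** *Under the assumptions of Section III A, let $\nu/N\to\rho\in[0,1)$. The infimum over all $S$ satisfying (2) obeys*

$$\inf_S d(S)\ \longrightarrow\ d_*(\rho):=d_{\rm TV}\Big(\bigotimes_{k\in I}\mathcal N(0,1-\rho^k),\ \bigotimes_{k\in I}\mathcal N(0,1)\Big).$$

*If $\rho=0$ and $S$ is one sample of $G_N$, normalised by (2) and then kept fixed, then $d(S)\to0$ in probability.*

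Since $d_*(\rho)>0$ for $\rho>0$, monotonicity in $\nu$ shows that $\inf_Sd(S)\to0$ if and only if $\nu=o(N)$.

### C. Traces of a Gaussian Matrix

Put $f_k(x)=T_k(x/2)$. For $k\in I$ and $H\in\mathcal H_n$, define

$$\xi_k^{(n)}(H)=\frac{2}{\sqrt{vk}}\Big(\operatorname{Tr}f_k(H/\sqrt n)-\mathbb E\operatorname{Tr}f_k(G_n/\sqrt n)\Big).$$

We give $\xi_k$ degree $k$, so $\xi^a=\prod_k\xi_k^{a_k}$ has degree $|a|=\sum_k ka_k$. Let $z=(z_k)_{k\in I}$ be independent standard normal variables. The next lemma is Johansson's theorem [10]. We include the argument to cover all ten classes.

**Lemma 1.** *The joint moments of $\xi^{(n)}(G_n)$ converge to those of $z$. Moreover, $\mathbb E\operatorname{Tr}f_k(G_n/\sqrt n)=O(1)$ for $k\ge3$.*

*Proof.* The projection of the Hermitian matrices onto $\mathcal H_n$ is $v^{-1}\sum_{g\in\mathcal G}\pm g(\cdot)g^{-1}$. Inserting it into the GUE contraction rules gives

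$$\Delta\operatorname{Tr}H^k=k\sum_{i+j=k-2}\operatorname{Tr}H^i\operatorname{Tr}H^j+c_k\operatorname{Tr}H^{k-2}-2\delta_{k2}(\operatorname{Tr}\Gamma)^2 .$$

The constant $c_k$ comes from the antiunitary symmetries. The last term occurs only if $\Gamma\in\mathcal G$, and we used $\operatorname{Tr}\Gamma H^i=0$ for $i\ge1$.

Let $\sigma$ be the semicircle law on $[-2,2]$. The Chebyshev polynomials satisfy

$$2\int\frac{f_k'(x)-f_k'(y)}{x-y}\,d\sigma(y)-xf_k'(x)=-kf_k(x),\qquad\int f_k'f_l'\,d\sigma=\frac{k^2}4\delta_{kl}.$$

Put $\zeta_k=\operatorname{Tr}f_k(H/\sqrt n)-n\int f_k\,d\sigma$ and $\mathcal L=\Delta-\langle H,\nabla\rangle$. It follows that

$$\mathcal L\zeta_k=-k\zeta_k+c_k'+\frac{r_{k-2}}n,\qquad\langle\nabla\zeta_k,\nabla\zeta_l\rangle=\frac{vk^2}4\delta_{kl}+\frac{r_{k+l-2}}n .$$

Here $r_j$ denotes a polynomial in $\zeta$ of degree at most $j$ with bounded coefficients.

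For a monomial $\Psi(\zeta)$ we have $\mathbb E[\Psi\,\mathcal L\zeta_k]=-\mathbb E\langle\nabla\Psi,\nabla\zeta_k\rangle$. Up to $n^{-1}$ times moments of lower degree, this is the moment recursion for independent variables with laws $\mathcal N(c_k'/k,\,vk/4)$. Induction on the degree proves convergence. Finally, $\int f_k\,d\sigma=0$ for $k\ge3$. ∎

Invariant polynomials on $\mathcal H_n$ are symmetric polynomials in the eigenvalues, or in their squares in the mirror classes. Those of degree at most $L$ are therefore spanned by the $\xi^a$ with $|a|\le L$. By Lemma 1, the Gram matrix of these monomials has a positive definite limit. This has two consequences.

- **(P1)** Invariant polynomials of bounded degree and bounded $L^2(\gamma_n)$ norm have bounded coefficients in $\xi$.
- **(P2)** Let $h_a^{(n)}$ be the component of $\xi^a$ orthogonal to all polynomials of lower degree. Its coefficients converge to those of the Hermite polynomial $\mathrm{He}_a(\xi)=\prod_k\mathrm{He}_{a_k}(\xi_k)$.

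### D. Traces of the Corner

Put $\rho_N=\nu/N$ and $\theta_k=\rho_N^{k/2}\,\xi_k^{(N)}(S)$.

**Lemma 2.** *For a fixed polynomial $\Psi$ of degree at most $L$, uniformly in $S$,*

$$\mathbb E\,\Psi\big(\xi^{(\nu)}(X)\big)=\mathbb E\,\Psi\Big(\big(\theta_k+\sqrt{1-\rho_N^k}\,z_k\big)_k\Big)+o(1)\sum_{|b|\le L}|\theta^b| .$$

*Proof.* The polynomial $h_a^{(n)}$ is the Wick ordering of the top homogeneous part of $\xi^a$, which is

$$n^{-|a|/2}\prod_k\big(\operatorname{Tr}H^k/\sqrt{vk}\big)^{a_k}.$$

Realise $G_\nu$ as the corner of $G_N$. In orthonormal coordinates, Wick ordering replaces monomials by Hermite polynomials. Conditioning on $G_\nu$ removes every term that involves a coordinate outside $\mathcal H_\nu$. Hence

$$\mathbb E\big[h_a^{(N)}(G_N)\mid G_\nu\big]=\rho_N^{|a|/2}\,h_a^{(\nu)}(G_\nu). \tag{3}$$

Now $F_a(S)=\mathbb E\,h_a^{(\nu)}(X)$ is an invariant polynomial on $\mathcal H_N$ of degree at most $|a|$. By (3),

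$$\int F_a\,h_b^{(N)}\,d\gamma_N=\rho_N^{|b|/2}\int h_a^{(\nu)}h_b^{(\nu)}\,d\gamma_\nu .$$

This vanishes for $|b|<|a|$. For $|b|=|a|$ it equals $\rho_N^{|a|/2}(a!\,\delta_{ab}+o(1))$. By (P2),

$$F_a=\rho_N^{|a|/2}\Big(\mathrm{He}_a(\xi^{(N)})+\sum_{|b|\le|a|}o(1)\,(\xi^{(N)})^b\Big).$$

By Mehler's formula, the first term is the claimed main term for $\Psi=\mathrm{He}_a$. The others are controlled by $\rho_N^{|a|/2}|(\xi^{(N)})^b|\le|\theta^b|$. Expand $\Psi$ in the $h_a^{(\nu)}$ and use (P2) once more. ∎

## IV. Central Limit Theorems for Growing Matrices

### A. Integration by Parts on the Stiefel Manifold

In Sections IV A–C we assume $\nu\le q^{2-\epsilon}$. Put

$$t=\nu/q^2\le q^{-\epsilon},\qquad m=q^2/N\le1,\qquad \hat S=S/\|S\|,\qquad\mu_j=q^{-2}\operatorname{Tr}\hat S^j .$$

Then $\mu_1=0$, $\mu_2=1$ and $|\mu_j|\le1$. Define Hermitian matrices $y_j$, $j\ge1$, by

$$M_j=V^*\hat S^jV=m(\mu_j+y_j).$$

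In particular $X=m\|S\|\,y_1$, where $m\|S\|\sim q$. We also put $\Pi=1-VV^*$, $R_j=\Pi\hat S^jV$, and

$$Q_{jk}=R_j^*R_k/m=\mu_{j+k}+y_{j+k}-m(\mu_j+y_j)(\mu_k+y_k).$$

Where $Q_{11}=1+y_2-my_1^2$ is invertible, let $u=Q_{11}^{-1}$. Write $\operatorname{tr}=\nu^{-1}\operatorname{Tr}$.

Let $\mathcal Z$ be the real space of $N\times\nu$ matrices with $gZg^{-1}=Z$ for all $g\in\mathcal G$. The law of $V$ is the normalised Riemannian volume on its orbit in $\mathcal Z$. The tangent space consists of $\Pi\mathcal Z$ and vectors $V\Omega$ with $\Omega^*=-\Omega$.

Let $W$ be a vector field with values in $\Pi\mathcal Z$. Differentiating $V^*W=0$ gives $V^*\partial_{V\Omega}W=0$. Hence $\operatorname{div}W$ is the trace of $Z\mapsto\Pi\,\partial_{\Pi Z}W$ over $\mathcal Z$. If $W$ is Lipschitz, then $\mathbb E\operatorname{div}W=0$.

To compute such traces, compose with the projection $Z\mapsto v^{-1}\sum_ggZg^{-1}$. Antilinear maps have real trace zero. The maps $Z\mapsto FZF'$ and $Z\mapsto FZ^TF'$ have complex traces $\operatorname{Tr}F\operatorname{Tr}F'$ and $\operatorname{Tr}F^TF'$. The traces over $\mathcal Z$ are therefore

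$$\begin{aligned}Z\mapsto FZF':&\quad\frac2v\sum_{g\text{ unitary}}\operatorname{Re}\big[\operatorname{Tr}(Fg)\operatorname{Tr}(gF')\big],\\ Z\mapsto FZ^*F':&\quad\frac2v\sum_{g\text{ antiunitary}}g^2\operatorname{Re}\operatorname{Tr}\big[(gFg^{-1})^*F'\big].\end{aligned}\tag{4}$$

Fix $H\in\mathcal H_\nu$. A *word* is a product of the letters $y_j,u,H,\Gamma$ and the imaginary unit $i$. Every word $B$ satisfies $gBg^{-1}=\pm B$; here we use that $\mu_j=0$ for odd $j$ in the mirror classes. Call $B$ *even* if all these signs are $+$. If $B$ is not even, then $\operatorname{Re}\operatorname{tr}B=0$. If $y_jB$ is even, then $R_jB\in\Pi\mathcal Z$.

**Lemma 3.** *If $y_jB$ is an even word, then*

$$-\frac{v}{2\nu q^2}\operatorname{div}(R_jB)=\operatorname{Re}\operatorname{tr}(y_jB)+t\operatorname{Re}\mathcal E. \tag{5}$$

*Here $\mathcal E$ is a combination, with bounded real coefficients, of*

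$$\operatorname{tr}(y_jB),\quad\operatorname{tr}y_j\operatorname{tr}B,\quad\operatorname{tr}(M_j\Gamma)\operatorname{tr}(\Gamma B),\quad\operatorname{tr}(\Gamma M_jB)$$

*and, for each term $B_1(\partial y_k)B_2$ in the derivative of $B$, of*

$$\operatorname{tr}(B_1Q_{kj}g)\operatorname{tr}(gB_2)\quad(g=1,\Gamma),\qquad\operatorname{tr}(B_1^*Q_{jk}B_2).$$

*Terms containing $\Gamma$ are absent if $\Gamma\notin\mathcal G$.*

*Proof.* For $Z\in\Pi\mathcal Z$ we have

$$\Pi\,\partial_Z(R_jB)=\Pi\hat S^jZB-ZM_jB+R_j\,\partial_ZB,$$

$$\partial_Zy_k=(Z^*R_k+R_k^*Z)/m,\qquad\partial_Zu=-u(\partial_ZQ_{11})u .$$

Apply (4) to the first two terms of the first line. The contribution of $g=1$ is

$$\frac2v\operatorname{Re}\big[\operatorname{Tr}(\Pi\hat S^j)\operatorname{Tr}B-(N-\nu)\operatorname{Tr}M_jB\big]=-\frac2v\operatorname{Re}\big[(q^2-m\nu)\operatorname{Tr}y_jB+m\operatorname{Tr}y_j\operatorname{Tr}B\big].$$

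This gives the main term and the first two error terms. For $g=\Gamma$, use $\operatorname{Tr}(\Pi\hat S^j\Gamma)=-\operatorname{Tr}(M_j\Gamma)$ and $\operatorname{Tr}(\Pi\Gamma)=O(1)$ to get the next two. Applying (4) to $Z\mapsto R_jB_1(Z^*R_k+R_k^*Z)B_2/m$ gives the rest. ∎

**Lemma 4.** *For fixed $j,p$ and large $N$, $\ \mathbb E\operatorname{tr}y_j^{2p}\le Ct^p$.*

*Proof.* Put $a_j=(\mathbb E\operatorname{tr}y_j^{2p})^{1/2p}$. Take expectations in (5) with $B=y_j^{2p-1}$. Since $0\le Q_{jj}\le1+y_2$, Hölder's inequality gives

$$a_j^2\le Ct\,(1+a_2+a_j+a_j^2).$$

As $t\to0$, this yields $a_2\le C\sqrt t$, and then $a_j\le C\sqrt t$. ∎

### B. The Logarithmic Gradient Is Almost a Polynomial

Let $\phi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/8]$ and zero on $[1/4,\infty)$. Put $\chi=\phi(\|y_1\|)\phi(\|y_2\|)$. By Lemma 4, $\max(\|y_1\|,\|y_2\|)<1/8$ outside an event of probability $O(q^{-p})$, for every $p$.

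For a vector field $\Phi$ on $\mathcal H_\nu$, let $\delta\Phi(x)=\langle x,\Phi(x)\rangle-\operatorname{div}\Phi(x)$.

**Proposition.** *There is a $\mathcal K_\nu$-equivariant polynomial map $h:\mathcal H_\nu\to\mathcal H_\nu$, of degree bounded in terms of $\epsilon$, such that for all smooth $\Phi$*

$$\Big|\mathbb E\,\chi\big[\delta\Phi(X)-\langle h(X),\Phi(X)\rangle\big]\Big|\le\frac Cq\big(\mathbb E|\Phi(X)|^2\big)^{1/2}. \tag{6}$$

*Proof.* We construct a vector field that moves $y_1$ in the direction $H$ and whose divergence is nearly a polynomial in $y_1$ alone.

*Weights.* A *monomial* is a product $t^r\prod_l\operatorname{Re}\operatorname{tr}B_l$ of traces of even words, in which $H$ occurs exactly once. Its *weight* is $3r$ plus the number of letters $y$. All combinations below have boundedly many terms, with bounded coefficients independent of $H$.

Write $\mathcal DW=-\frac{v}{2\nu q^2}\operatorname{div}W$. Suppose $\varphi\operatorname{Re}\operatorname{tr}(y_jB)$ is a monomial of weight $w$, where $\varphi$ collects the other factors. We claim that

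$$\mathcal D(\varphi R_jB)=\varphi\operatorname{Re}\operatorname{tr}(y_jB)+\text{monomials of weight}\ge w+1. \tag{7}$$

Indeed, each error term in (5) loses at most two letters $y$ and gains a factor $t$. The same holds when the derivative falls on $\varphi$, because $\partial_{R_jB}\,y_k=B^*Q_{jk}+Q_{kj}B$ and $1/(\nu q^2)=t/\nu^2$. Real parts of products of traces are combinations of monomials because $i$ is a letter.

*Reduction.* Start with $W=\frac12R_1uH$, for which $\partial_Wy_1=H$. By (7), $\mathcal DW$ is a combination of monomials. We simplify it by two moves.

1. Suppose $\mathcal DW$ contains $\varphi\operatorname{Re}\operatorname{tr}(y_jB)$ with $j\ge2$. Subtract from $W$ the same multiple of
$$W'=\varphi\,(R_j-R_1uQ_{1j})B .$$
Since $R_1^*W'=0$, this preserves $\partial_Wy_1=H$. The constant term of $Q_{1j}$ is $\mu_{j+1}$. So by (7) the monomial is replaced by $\mu_{j+1}\varphi\operatorname{Re}\operatorname{tr}(y_1uB)$ and monomials of higher weight.

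2. The identity $u=1-u(y_2-my_1^2)$ deletes a letter $u$, at the cost of monomials of higher weight.

Finitely many moves turn a monomial of weight $w$ into one containing neither $u$ nor any $y_j$ with $j\ge2$, plus monomials of higher weight. Do this for $w=1,\dots,L-1$ in turn, with $L=\lceil21/\epsilon\rceil$. We obtain a field $W$ with

$$\partial_Wy_1=H,\qquad\operatorname{div}W=-\ell(y_1,H)+\nu q^2\,\mathcal R .$$

Here $\ell$ is linear in $H$, polynomial of degree less than $L$ in $y_1$, and invariant under simultaneous conjugation by $\mathcal K_\nu$. The remainder $\mathcal R$ is a combination of monomials of weight at least $L$.

*Estimates.* Let $\|H\|\le2$. On the support of $\chi$ we have $\|u\|\le2$, $\|y_j\|\le3$ and $\|R_j\|\le\sqrt{2m}$. Lemma 4 and Hölder's inequality give

$$\nu q^2\|\chi\mathcal R\|_{L^2}\le Cq^4t^{L/3}\le Cq^{-3}.$$

On the same set $\|W\|\le C\sqrt m$, so $\|\partial_Wy_k\|\le C$. Thus $\partial_W\chi$ is bounded and vanishes outside an event of probability $O(q^{-6})$.

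For smooth scalar $F$, the identity $\mathbb E\operatorname{div}(\chi F(y_1)W)=0$ now gives

$$\big|\mathbb E\,\chi\,[\partial_HF(y_1)-\ell(y_1,H)F(y_1)]\big|\le Cq^{-3}\|F(y_1)\|_{L^2}.$$

Rescale from $y_1$ to $X$ and sum over an orthonormal basis of $\mathcal H_\nu$. The sum costs at most a factor $\nu\le q^2$. This proves (6), with $\langle x-h(x),H\rangle$ equal to the rescaled $\ell$. ∎

### C. Proof of Theorem 1(a)

By (2), $\theta_k=0$ for $k\le2$. For $k\ge3$, Lemma 1 gives

$$\theta_k=N\tau_k\rho_N^{k/2}/\sqrt{vk}+o(1),$$

since $\rho_N\le t\to0$. Also $|\tau_k|\le C(N/q^2)^{k/2-1}$, so

$$N|\tau_k|\rho_N^{k/2}\le Cq^2t^{k/2}. \tag{8}$$

Hence $\theta_k\to0$ for each $k>k_0$. Passing to subsequences, we may assume that $d(S)$ converges and that one of two cases holds.

**Case 1: $\Theta\to\infty$.** Then $\Lambda=\max_{k\le2k_0}|\theta_k|^{1/k}\to\infty$. We may assume the maximum is attained at a fixed $k\le k_0$. Lemma 2 gives

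$$\mathbb E\,\xi_k(X)=\theta_k+o(\Lambda^k),\qquad\mathbb E\,\xi_k(X)^2=\theta_k^2+o(\Lambda^{2k}).$$

So $\xi_k(X)/\theta_k\to1$ in probability, while $\xi_k(G_\nu)$ is tight. Therefore $d(S)\to1$.

**Case 2: each $\theta_k$ has a finite limit $\vartheta_k$.** Then $\Theta\to|\vartheta|$. By Lemma 2, the moments of $\xi(X)$ converge to those of $z+\vartheta$.

*Step 1: $a=\|h\|_{L^2(\gamma_\nu)}$ is bounded.* Suppose that $a\to\infty$ along a subsequence, and put $\Phi=h/a$. The polynomials $|\Phi|^2$ and $\delta\Phi$ are invariant and of bounded degree. They are bounded in $L^2(\gamma_\nu)$, by Gaussian hypercontractivity and by $\|\delta\Phi\|_2^2\le(1+\deg\Phi)\|\Phi\|_2^2$.

By (P1) we may assume that $|\Phi|^2\to\Psi(\xi)$ coefficientwise. Then $\Psi\ge0$ and $\mathbb E\Psi(z)=1$, so

$$\mathbb E\,\chi|\Phi(X)|^2\to\mathbb E\,\Psi(z+\vartheta)>0 .$$

The term $\mathbb E\chi\langle h,\Phi\rangle=a\,\mathbb E\chi|\Phi|^2$ in (6) therefore diverges. The other terms stay bounded by (P1) and the convergence of moments. This is a contradiction.

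Applying (P1) to $|h|^2$ shows that $\mathbb E|h(X)|^2$ is bounded too. Hence (6) gives, with $C$ independent of $N$,

$$|\mathbb E\,\chi\,\delta\Phi(X)|\le C\sup|\Phi|\qquad\text{for all bounded smooth }\Phi. \tag{9}$$

*Step 2: the law of $X$ is close to an invariant polynomial times $\gamma_\nu$.* Let $P_s$ be the Ornstein–Uhlenbeck semigroup. Define the smooth invariant function $p_s\ge0$ by $\int fp_s\,d\gamma_\nu=\mathbb E\,\chi P_sf(X)$. We use the standard relations

$$\partial_sP_sf=-\delta\nabla P_sf,\qquad|\nabla P_sf|\le(2s)^{-1/2}\sup|f|,\qquad P_s\delta=e^{-s}\delta P_s .$$

Together with (9), they give

$$\|\mathrm{Law}(X)-p_s\gamma_\nu\|_1\le C\sqrt s+o(1),\qquad\int|\nabla p_s|\,d\gamma_\nu\le C .$$

By Gaussian isoperimetry, a set of measure $b\le1/2$ has boundary measure at least $cb\sqrt{\log(1/b)}$. Since $\gamma_\nu(p_s>x)\le1/x$, the coarea formula yields, as in [12],

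$$\int(p_s-M)_+\,d\gamma_\nu\le C/\sqrt{\log M}\qquad(M\ge2).$$

So $p_{2s}=P_sp_s$ is within $C/\sqrt{\log M}$ of $P_s\min(p_s,M)$ in $L^1(\gamma_\nu)$. The latter function is within $Me^{-sL}$ of its projection $\psi_N$ onto polynomials of degree at most $L$.

Given $\eta>0$, choose $s$, then $M$, then $L\ge k_0$. For large $N$ we get an invariant polynomial $\psi_N$ with

$$\|\mathrm{Law}(X)-\psi_N\gamma_\nu\|_1\le\eta,\qquad\|\psi_N\|_2\le M,\qquad\deg\psi_N\le L. \tag{10}$$

*Step 3: identification of the limit.* By (P1), $\psi_N\to\psi(\xi)$ coefficientwise along a subsequence. Test (10) against bounded continuous functions of $(\xi_k)_{k\le L}$ and pass to the limit. This gives

$$\mathbb E\big|\psi(z)-e^{\vartheta\cdot z-|\vartheta|^2/2}\big|\le\eta .$$

Also $\int|\psi_N-1|\,d\gamma_\nu\to\mathbb E|\psi(z)-1|$. Hence $\lim d(S)$ is within $\eta$ of

$$\tfrac12\,\mathbb E\big|e^{\vartheta\cdot z-|\vartheta|^2/2}-1\big|=\operatorname{erf}\big(|\vartheta|/\sqrt8\big).$$

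Since $\eta$ was arbitrary, part (a) follows. ∎

### D. Proof of Theorem 1(b)

We show that the extreme eigenvalue of $S$ forces $\|X\|\gg\sqrt\nu$.

Let $F$ be Hermitian, let $x,x'$ be unit vectors, and let $U$ be Haar in $\mathcal K_n$. Every $\mathcal K_n$-irreducible subspace of $\mathbb C^n$ has dimension at least $n/2-O(1)$. Therefore $\|\mathbb E\,Uxx^*U^*\|\le C/n$, and (1) gives

$$\operatorname{Var}(x^*U^*FUx')\le C\operatorname{Tr}F^2/n^2. \tag{11}$$

Choose a unit vector $e$ with $\hat Se=\pm e$. The span $E$ of the vectors $ge$ has dimension at most four and is invariant under $\hat S$ and $\mathcal G$. Let $P_E$ project onto it, and put $P=VV^*$. Since the indices are bounded, $\mathbb EP=\rho_N+O(1/N)$ in norm. By (11),

$$P_EPP_E=\rho_N\big(P_E+o_{\mathbb P}(1)\big).$$

The vector $w=(1-P_E)Pe$ has a law invariant under the group of $E^\perp$. It satisfies $\|w\|^2\le\|Pe\|^2=\rho_N(1+o_{\mathbb P}(1))$. The trace of $\hat S$ on $E^\perp$ is $O(1)$, so (11) gives $w^*\hat Sw=O_{\mathbb P}(\rho_Nq/N)$. This is $o_{\mathbb P}(\rho_N^2)$ because $q\le q^2\ll\nu$. Consequently

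$$\|V^*\hat SV\|\ge\frac{|e^*P\hat SPe|}{\|Pe\|^2}=\rho_N(1+o_{\mathbb P}(1)).$$

Thus $\|X\|\ge(1-o_{\mathbb P}(1))\,\nu/q\gg\sqrt\nu$, whereas $\|G_\nu\|=O_{\mathbb P}(\sqrt\nu)$. ∎

### E. Proof of Theorem 2

**Lower bound.** We may assume $\rho>0$. Take any sequence $S$ and pass to subsequences freely. If $\nu/q^2\to\infty$, then $d(S)\to1$ by Theorem 1(b).

Otherwise $\|S\|\le C\sqrt N$. Then $\xi_k(X)$ is a $C\sqrt N$-Lipschitz function of $U$, so its variance is bounded by (1). If one of the means diverges, again $d(S)\to1$.

If all means are bounded, Lemma 2 with $\Psi=\xi_k$ shows inductively that every $\theta_k$ is bounded. Assume $\theta_k\to\vartheta_k$. Lemma 2 and the lower semicontinuity of total variation give, for every $L$,

$$\liminf d(S)\ge d_{\rm TV}\Big(\bigotimes_{k\le L}\mathcal N(\vartheta_k,1-\rho^k),\ \bigotimes_{k\le L}\mathcal N(0,1)\Big).$$

The right side is smallest at $\vartheta=0$. Indeed, the optimal test set for $\vartheta=0$ is a centred ellipsoid. Translating it along with the first measure preserves its mass under that measure. By Anderson's inequality [16], the translation does not increase its standard Gaussian mass. Now let $L\to\infty$.

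**Upper bound.** We draw $S$ from the Gaussian ensemble. To control all degrees at once, we use the known expansion of orbital integrals in Jack polynomials [17].

Let $x_1,\dots,x_r$ be the independent eigenvalues of $H\in\mathcal H_n$, or their squares in the mirror classes. Let $\beta\in\{1,2,4\}$ be the level repulsion exponent and $J_\lambda$ the Jack polynomial with parameter $2/\beta$. Write $(b)_j$ for the rising factorial and $[b]_\lambda=\prod_i(b-\frac\beta2(i-1))_{\lambda_i}$. Then

$$\int_{\mathcal K_n}e^{\langle H,UH'U^*\rangle}dU=\sum_{\lambda}\frac{c_\lambda\,J_\lambda(x)J_\lambda(x')}{[b]_\lambda\,[\tilde b]_\lambda},\qquad b=\frac{\beta r}2. \tag{12}$$

The sum is over partitions with at most $r$ parts, and $c_\lambda>0$ does not depend on $n$. The factor $[\tilde b]_\lambda$ is absent in classes A, AI and AII. Otherwise $\tilde b=(a_0+1+\beta(r-1))/2$, where $a_0\ge0$ is the bounded exponent of repulsion from the origin.

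Give polynomials the inner product of their Wick orderings in $L^2(\gamma_n)$. The left side of (12) is then the reproducing kernel of the invariant polynomials. So the Wick-ordered $J_\lambda$ are orthogonal, with squared norms $[b]_\lambda[\tilde b]_\lambda/c_\lambda$.

Jack polynomials are unchanged by appending zero variables. As in (3), conditioning on the corner therefore maps the Wick-ordered $J_\lambda$ on $\mathcal H_N$ to the one on $\mathcal H_\nu$. Let primes refer to $n=\nu$ and unprimed parameters to $n=N$. For large $N$, the nonzero squared singular values of this map are

$$s_\lambda=\frac{[b']_\lambda[\tilde b']_\lambda}{[b]_\lambda[\tilde b]_\lambda}\le\prod_i\omega_{\lambda_i},\qquad\omega_j=\frac{(b')_j}{(b)_j},$$

where $\lambda$ has at most $r'$ parts. For $j\ge1$ we have $\omega_j\le b'/b\to\rho<1$. Gauss's summation formula gives

$$\sum_{j\ge0}(j+1)\,\omega_j=\frac{(b-1)(b-2)}{(b-b'-1)(b-b'-2)}=O(1).$$

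Therefore

$$\sum_\lambda|\lambda|\,s_\lambda\le\prod_{j\ge1}\frac1{1-\omega_j}\ \sum_{j\ge1}\frac{j\,\omega_j}{1-\omega_j}=O(1). \tag{13}$$

In particular the conditional expectation is Hilbert–Schmidt. So the spectra of $G_N$ and of its corner have a square-integrable joint density $\mathcal M_N$ with respect to the product of their laws. By (13), $\mathcal M_N$ is within $O(L^{-1/2})$ in $L^2$ of its part of degree at most $L$ in each variable.

By (3) and (P2), that part converges coefficientwise to

$$\sum_{|a|\le L}\frac{\rho^{|a|/2}}{a!}\,\mathrm{He}_a(\xi^{(N)})\,\mathrm{He}_a(\xi^{(\nu)}).$$

This is the truncated Mehler kernel. Evaluated at independent copies $z,z'$, the full series converges in $L^2$. Its sum is the density at $z'$ of $\bigotimes_k\mathcal N(\rho^{k/2}z_k,1-\rho^k)$ with respect to $\bigotimes_k\mathcal N(0,1)$.

For an unnormalised sample $S_0=G_N$ we have $d(S_0)=\frac12\int|\mathcal M_N(S_0,\cdot)-1|\,d\gamma_\nu$. Let $N\to\infty$ and then $L\to\infty$. Jointly with $\xi^{(N)}(S_0)\to z$, we obtain in distribution

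$$d(S_0)\to d_{\rm TV}\Big(\bigotimes_k\mathcal N(\rho^{k/2}z_k,1-\rho^k),\bigotimes_k\mathcal N(0,1)\Big)\le d_*(\rho)+C\Big(\sum_k\rho^kz_k^2\Big)^{1/2}. \tag{14}$$

It remains to impose (2). Let $\Xi=\sum_{k\le2}|\xi_k^{(N)}(S_0)|$. While $\Xi$ is bounded, the normalised matrix is $S=c\,(S_0-c')$ with $c=1+O(\Xi/N)$ and $c'=O(\Xi/\sqrt N)$. Normalising therefore changes $d$ by at most

$$d_{\rm TV}\big(c\,(G_\nu-c'),G_\nu\big)\le C\big(|c'|\sqrt\nu+|c-1|\nu\big)\le C\,\Xi\sqrt{\rho_N}.$$

For $\rho=0$, this and (14) give $d(S)\to0$ in probability.

For $\rho>0$, the event $\sum_k\rho^kz_k^2<\eta^2$ has positive probability for every $\eta>0$. Hence for large $N$ some $S$ satisfies $d(S)\le d_*(\rho)+C_\rho\,\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

## V. Scaling and Example Ensembles

Suppose first that only $q$ is known, as in [1]. Theorem 1(a) and (8) give $d(S)\to0$ for $\nu=o(q^{2/3})$ in all classes. In the mirror classes $\tau_3=0$, and the range extends to $\nu=o(q)$. The cases $k=3,4$ below show that neither range can be enlarged in terms of $q$ alone.

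**Corollary.** *In the setting of Theorem 1, fix $k\ge3$ and let $\|S\|\le C\sqrt N$. Suppose the moments of order below $k$ of the empirical spectral measure of $S/\sqrt N$ equal those of $\sigma$ up to $O(1/N)$. Suppose the difference of the $k$-th moments tends to $\tau\ne0$. If $\nu/N^{1-2/k}\to x\in[0,\infty]$, then*

$$d(S)\to\operatorname{erf}\Big(\frac{|\tau|\,x^{k/2}}{\sqrt{8vk}}\Big).$$

*Proof.* Here $q^2\asymp N$. For finite $x$, apply Theorem 1(a) with $\epsilon=2/k$. We have $\tau_j=O(1/N)$ for $3\le j<k$, and $\tau_k\to\tau$ because $2f_k$ is monic. For $j>k$ we have $\tau_j=O(1)$ and $N\rho_N^{j/2}\to0$. So only the $k$-th term of $\Theta^2$ survives. The case $x=\infty$ follows by monotonicity in $\nu$. ∎

*Ensemble 1: every exponent occurs.* Let $k\in I$ with $k\ge3$, and let $U_k$ be the Chebyshev polynomial of the second kind. Consider the probability measure

$$\Big(1+\frac{U_k(x/2)}{k+1}\Big)\,d\sigma(x).$$

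Take its quantiles as the eigenvalues of $S/\sqrt N$, with the degeneracies and zeros required by the class, and then impose (2). Fixed moments are reproduced up to $O(1/N)$. The Corollary applies with $\tau=1/(k+1)$. Thus the thresholds $N^{1/3},N^{1/2},N^{3/5},N^{2/3},\dots$ all occur, and those with even $k$ occur in every class.

*Ensemble 2: a flat perturbation.* If $S^2\propto1$, then $k=4$ and $\tau=-1$. This includes the Pauli-matrix perturbation in Ensemble 3 of [1]. In class D we obtain $d(S)=\operatorname{erf}(\nu^2/8N)+o(1)$. In class BDI we recover the threshold of [5].

*Ensemble 3: a projection.* In class AI, let $S$ be a centred and rescaled projection of rank $n=o(N)$, and let $\nu\asymp n^{1/3}$. Then $q^2\sim n$ and $\tau_3\sim\sqrt{N/n}$. Theorem 1(a) gives $d(S)=\operatorname{erf}\sqrt{\nu^3/48n}+o(1)$. This agrees with the Wishart profile of [7], including the constant.

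## VI. Conclusion

At first order and in total variation, the Gaussian law of [1] extends to a growing number of zero modes. For $\nu\le q^{2-\epsilon}$, finitely many Chebyshev traces of the perturbation determine the limiting distance. For $\nu\gg q^2$ the law always fails. The best perturbations reach every $\nu=o(N)$, and none goes further, because a fixed spectrum cannot supply the fluctuations of a Gaussian one.

Three questions are not settled here. We have not determined the distance for an arbitrary given $S$ in the window $q^{2-o(1)}\le\nu\lesssim q^2$. We have not treated an unbounded chiral index. Finally, we have not determined how small $\alpha$ must be for first-order perturbation theory to be accurate in total variation when $\nu$ grows.
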